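# Degree Reduction Is Unavoidable in Private Mini-Batch Logistic Regression with Bounded Working Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coded protocols for private training stop after every gradient step to reduce the degree of the coded model. Much of this cost can be moved offline, so one may hope that a better code or a larger offline phase removes the rest. We prove that this is impossible when mini-batches are announced during training and the working memory carried between iterations is bounded. Our converse allows arbitrary nonlinear codes and unlimited computation, read-only storage, and correlated randomness. Consider $N$ users, information-theoretic privacy against $T$ of them, and a fixed value of $k=\lceil N/T\rceil$. For the polynomial update over a prime field $\mathbb F_q$, with dimension $d$ and local datasets sufficiently large, total working memory at most $d^{k/(k-1)}\log q/64$ forces $\Omega(Jd\log q)$ bits of communication over $J$ iterations. This order is achievable for $T\le N/2$. For the degree-one approximation of the sigmoid, and working memory proportional to the model size, $J$ iterations can run without interaction exactly when $N\ge JT+1$. For the true sigmoid, we give an instance with three public features and a stable step size on which $k+2$ silent iterations require working memory exponential in the bit length of the model.**

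***Index Terms*—Privacy-preserving distributed learning, coded computing, secure multi-party computation, converse bounds.**

## I. Introduction

Privacy-preserving coded computing lets data owners train a joint model while any $T$ of them learn nothing beyond the result. Each user stores a Lagrange-coded version of the dataset [2] and computes gradients on a coded model [3]. Every gradient step raises the degree of the underlying polynomial, and decoding fails once that degree reaches the number of users $N$. The users therefore interact after each step to bring the degree down.

Lu, Sami, and Güler [1] identify this *degree explosion* as the main obstacle to scalable training. Their protocol SCALR moves the quadratic part of the communication to a data-independent offline phase. Each user still broadcasts a model-sized message in every iteration.

The argument that this interaction is needed concerns one family of codes. It leaves open whether a nonlinear code could avoid it. It also leaves open how much more can be moved offline. Correlated randomness is powerful: with enough of it, any fixed function can be computed with communication proportional to its input and output lengths [5].

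We give a converse for all codes and all offline phases. It concerns mini-batch training, and rests on a feature of existing protocols: the coded dataset is large and fixed, while the state passed from one iteration to the next is small. We bound only that state. With $k=\lceil N/T\rceil$ and $D$ samples per user, our contributions are as follows.

- For the finite-field polynomial update, with $d$, $D$, and $q$ large enough, we prove that $J$ iterations need $\Omega(Jd\log q/k^2)$ bits if the working memory is at most $d^{k/(k-1)}\log q/64$ bits (Theorem 1). The bound grows with $J$ although the private inputs and the output length stay fixed.
- For the true sigmoid over the reals, computed to accuracy $1/D$, we prove that interaction is needed in $\Omega(J/k)$ iterations if the working memory is at most $D^{1/(63k^2)}$ bits (Theorem 2). The model has three coordinates, and only the labels are private.
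- We give protocols that match these bounds in the regimes stated in Section V. They yield the exact recovery threshold $JT+1$ for the degree-one update, and show that the assumptions on memory and on the batch schedule cannot be dropped.

The experiments of [1] use $T\approx N/6$, so constant $k$ is the regime of interest.

## II. Related Work

*Converses for coded computing.* Lagrange coding [2] and harmonic coding [6] are optimal for a single evaluation within classes of linear schemes. Fosli et al. [7] determine the download rate of linear homomorphic secret sharing. The closest converse for nonlinear schemes is due to Barkol, Ishai, and Weinreb [8]: locally converting $J$ *independently shared* secrets into additive shares of their product requires $N>JT$. An offline phase destroys this independence. We allow all shares to be generated jointly, place no restriction on the decoder, and allow interaction.

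*Converses for secure computation.* Damgård et al. [9] prove bounds that grow with the number of multiplications, for protocols that work gate by gate in the style of [4]. Couteau [10] shows that correlated randomness can beat the circuit size for layered circuits. The unrestricted bounds of [11], [12] scale with input and output lengths, and recent bounds with preprocessing proceed through private information retrieval [13]. To our knowledge, no earlier bound grows with the length of the computation, for fixed private inputs and output length, while assuming only online operation and bounded working memory.

*Computing on streams.* Dolev et al. [14] study non-interactive evaluation of a secret-shared automaton on a public stream, under progressive corruption. Our adversary is static. With computational privacy, fully homomorphic encryption [15] updates an encrypted model indefinitely without communication. Our bounds are thus specific to information-theoretic privacy.

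*Techniques.* We use the leftover hash lemma [16] in the spirit of the bounded-storage model [17]. We also use a counting argument for simultaneous messages [18] and the convexity argument that finds boxes in dense hypergraphs [19]. The new step is to build the product structure needed for that counting inside an arbitrary stateful protocol. An assumption of online operation plays a similar role in the lower bound for oblivious RAM [20].

## III. System Model

There are $N$ users, each with $D$ samples $(\mathbf x_l,y_l)$, where $\mathbf x_l$ has $d$ coordinates and $y_l\in\{0,1\}$. The matrix of all features is $\mathbf X$. Training starts from $\mathbf w^{(0)}=\mathbf 0$. In iteration $t$, a batch $A_t\subseteq[ND]$ is announced to all users at no cost, and

$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\gamma\sum_{l\in A_t}\mathbf x_l\big(g(\langle \mathbf x_l,\mathbf w^{(t)}\rangle)-y_l\big).\tag{1}$$

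An empty batch leaves the model unchanged. We consider two versions of (1).

- **Polynomial rule.** As in the coded gradient computation of [1], [3], all operations are over $\mathbb F_q$ and $g(z)=\sum_{j=0}^r\theta_jz^j$. We assume that $q>(r+1)^4$ is prime and that $\gamma,\theta_1\ne0$. There is no truncation.
- **Sigmoid rule.** All operations are over $\mathbb R$ and $g(z)=1/(1+e^{-z})$.

Logarithms are to base 2.

### A. Protocols

Before any batch is announced, user $i$ obtains *static storage* $Z_i$. It contains the user's own data, coded dataset, offline randomness, and all future coins. Its size is unlimited, and $Z=(Z_1,\dots,Z_N)$ may be generated by a dealer who sees the whole dataset.

User $i$ also has a *working state* $s_i^{(t)}$ of fixed length, initially zero. The *working memory* $M$ is the total number of bits in $s^{(t)}=(s_1^{(t)},\dots,s_N^{(t)})$. An iteration has the form

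$$\Pi_t=f_t(Z,s^{(t)},A_t),\qquad s_i^{(t+1)}=f_{t,i}(Z_i,s_i^{(t)},A_t,\Pi_t),\tag{2}$$

where the transcript $\Pi_t$ is a possibly empty bit string. All functions are arbitrary. This covers any number of rounds of broadcast or point-to-point messages, and unlimited scratch space within an iteration.

The output is an arbitrary function of $(Z,s^{(J)})$. The *communication* is $\sum_t|\Pi_t|$, so setup and final decoding are free.

An output is *correct* if it equals $\mathbf w^{(J)}$ under the polynomial rule, or is within $1/D$ of it in every coordinate under the sigmoid rule. We require correctness with probability at least $2/3$ for every dataset and batch sequence.

### B. Threat Model and Information-Theoretic Privacy

Up to $T$ honest-but-curious users may collude, where $1\le T<N$. Put $k=\lceil N/T\rceil\ge2$. Our converses use only the following condition:

$$\text{for }|\mathcal T|\le T,\text{ the law of }(Z_i)_{i\in\mathcal T}\text{ does not depend on the other users' private data.}\tag{3}$$

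End-to-end privacy, as defined in [1], says that the entire view of a coalition reveals nothing beyond its own data and the final model. It implies (3), because the final model is constant when all batches are empty. Our protocols satisfy end-to-end privacy.

### C. Main Problem

SCALR adapts directly to this model. Take parallelization degree one, omit truncation, share the products $\mathbf x_ly_l$ sample by sample, and restrict each gradient to the announced rows. Every user then carries $d$ field elements and broadcasts $2d$ per iteration. We ask how much of this communication any protocol of the form (2) must retain.

## IV. The Collision Grid Framework

Partition the users into groups $\mathcal U_1,\dots,\mathcal U_k$ of size at most $T$. We construct $n^k$ executions, indexed by $(i_1,\dots,i_k)\in[n]^k$, in which the final state of group $j$ does not depend on $i_j$. All outputs are then determined by $Mn^{k-1}$ bits, which will be too few.

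The construction has an integer parameter $n\ge1$, a communication budget $C$, an error parameter $\epsilon$, and a finite abelian group $\mathcal G$. Put $L=Mn^{k-1}$, and let

$$\ell\ge3L+2C+\log|\mathcal G|+4\log(1/\epsilon).\tag{4}$$

**Stage 1: Hiding hash functions in the data.** The dataset is determined by independent uniform vectors $\Gamma_1,\dots,\Gamma_k\in\mathcal G^\ell$. Samples that depend on $\Gamma_j$ belong to a user outside $\mathcal U_j$. By (3), the static storage of group $j$ is independent of $\Gamma_j$. Define

$$h_j(a)=\sum_{l=1}^{\ell}a(l)\,\Gamma_{j,l},\qquad a\in\{0,1\}^\ell.$$

A *window* consists of $k$ consecutive iterations called *probes*, optionally followed by one *lookup* iteration. The batch of probe $j$ is a fixed function of a uniform string $a_j\in\{0,1\}^\ell$. The lookup batch is a fixed function of a random variable $\tau$. These variables are independent of one another and of everything before the window. The same dataset serves all windows.

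**Stage 2: Bounding what a group retains.** Fix a window. Choose a transcript string of length at most $C$ and a list of $n^{j-1}$ possible states of group $j$. Applying the state update (2) for probe $j$ to every entry of the list gives a function of $a_j$ with at most $2^L$ values. We call it a *sketch* of group $j$.

Call $(Z,\Gamma)$ *good* if, for every $j$ and every sketch $\phi$ of group $j$,

$$\mathrm{TV}\big((\phi(a),h_j(a)),(\phi(a),\xi)\big)\le\epsilon.\tag{5}$$

Here TV is total variation distance, and $a\in\{0,1\}^\ell$ and $\xi\in\mathcal G$ are independent and uniform.

*Lemma 1:* The pair $(Z,\Gamma)$ is good with probability at least $1-k\epsilon$.

*Proof:* Condition on the static storage of group $j$. This fixes its at most $2^{L+C+1}$ sketches and leaves $\Gamma_j$ uniform.

For $a\ne a'$, the difference $h_j(a)-h_j(a')$ is uniform in $\mathcal G$. If $a$ is uniform in a fiber $F$ of a sketch, the expected collision probability of $h_j(a)$ is therefore at most $1/|F|+1/|\mathcal G|$. By Cauchy–Schwarz, its expected distance from uniform is at most $\frac12\sqrt{|\mathcal G|/|F|}$.

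Average over the at most $2^L$ fibers with weights $|F|/2^\ell$. The expectation of the left side of (5) is at most $\frac12\sqrt{|\mathcal G|2^{L-\ell}}$. By (4), the sum of these expectations over all sketches is at most $\epsilon^2$. Markov's inequality and a union bound over $j$ finish the proof. □

Lemma 1 covers all lists at once. This matters because the states that actually occur may depend on $\Gamma_j$.

**Stage 3: Freezing the transcript.** Let $\mathrm{Dec}(Z,s)$ be the output obtained by continuing from state $s$, at the end of the window, with empty batches. Applied to the actual state, it decodes the current model correctly with probability at least $2/3$.

Fix a good pair $(Z,\Gamma)$ and all earlier batches. These determine the states and the true model at the start of the window. Also fix a tuple $\pi$ of strings, one per iteration of the window, with total length at most $C$. A *frozen run* uses these strings in place of the $\Pi_t$ in the state updates. Each group then evolves separately. The run *succeeds* if $\mathrm{Dec}$ returns a correct model.

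*Lemma 2:* Suppose that, for all the choices just fixed, a frozen run on the random batches of the window succeeds with probability at most $\delta$. Then the actual communication in the window exceeds $C$ with probability at least

$$\tfrac23-k\epsilon-2^{k+1}4^C\delta.$$

*Proof:* There are at most $2^c\binom{c+k}{k}\le2^k4^c$ tuples of total length $c$, and hence at most $2^{k+1}4^C$ choices of $\pi$. An actual run that communicates at most $C$ bits coincides with one of the frozen runs. By Lemma 1, it is both this short and correct with probability at most $k\epsilon+2^{k+1}4^C\delta$. □

**Stage 4: Sampling the grid.** Keep the choices of Stage 3 fixed. For $j=1,\dots,k$ in order, choose *level* $j$ as follows.

1. List the states of group $j$ after the $n^{j-1}$ frozen prefixes $(a_1^{i_1},\dots,a_{j-1}^{i_{j-1}})$. Together with $\pi$, this list defines a sketch $\phi_j$.
2. Choose a fiber of $\phi_j$ with probability proportional to its size.
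3. Draw $a_j^1,\dots,a_j^n$ independently and uniformly from that fiber.

The *grid* consists of the $n^k$ frozen runs $(a_1^{i_1},\dots,a_k^{i_k})$. If there is a lookup, all runs use one independent $\tau$.

*Lemma 3:* The grid has the following properties.

(a) Given the earlier levels, each $a_j^i$ is uniform. Hence each individual run has the distribution of Stage 1.

(b) Given the earlier levels, $(h_j(a_j^i))_{i\in[n]}$ is within distance $n\epsilon$ of uniform on $\mathcal G^n$.

(c) The array of $n^k$ decoded outputs lies in a set $\mathcal O$ of size at most $2^L$, which does not depend on the grid or on $\tau$.

*Proof:* Part (a) follows from the way the fiber is chosen. Given the fiber, the $n$ hash values are independent and identically distributed. Their joint distance from uniform is at most $n$ times that of one value. Averaging and using (5) gives (b).

For (c), all of $a_j^1,\dots,a_j^n$ have the same sketch. So for every prefix, the state of group $j$ after probe $j$ does not depend on $i_j$. Its later batches and frozen transcripts do not depend on $i_j$ either. Its final states on the whole grid are thus described by $n^{k-1}$ states. Over all groups, this description has $Mn^{k-1}=L$ bits, and it determines every output. □

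## V. Theoretical Analysis

### A. Communication Complexity

*Theorem 1 (Polynomial rule):* There is an absolute constant $c$ such that the following holds. Let $d\ge80k^2$ be even and let $D\ge c\,k\,r\,d^4\log q$. There is a distribution on datasets and batch sequences such that every correct protocol satisfying (3) and

$$M\le\tfrac1{64}\,d^{k/(k-1)}\log q\tag{6}$$

communicates more than $d\log q/(32k)$ bits, with probability at least $1/2$, in each of $\lfloor J/k\rfloor$ disjoint windows. Its expected communication is therefore at least

$$\Big\lfloor\frac Jk\Big\rfloor\frac{d\log q}{64k}.$$

*Proof:* See Appendix A. □

Theorem 1 uses arbitrary field elements as features. The next result shows that interaction is also needed for real-valued training with a stable step size.

*Theorem 2 (Sigmoid rule):* Let $d=3$, let $D$ be sufficiently large in terms of $k$, and put $p=\lfloor D^{1/(63k^2)}\rfloor$. There are a public matrix $\mathbf X$ and a step size $\gamma$, with $O(\log D)$-bit rational entries and $\gamma\|\mathbf X\|_2^2/4<2$, and a distribution on labels and batch sequences, with the following property. Every correct protocol satisfying (3) for the labels, with $M\le p$, communicates more than $\frac14\log p$ bits, with probability at least $1/2$, in each of $\lfloor J/(k+2)\rfloor$ disjoint windows.

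*Proof:* See Appendix B. □

The summed loss of any batch is convex and $\|\mathbf X\|_2^2/4$-smooth. Every update in Theorem 2 is therefore nonexpansive, and rounding errors at most add. So $O(\log(DJ))$ bits suffice to track the model in the clear. For fixed $k$, doing so privately and silently for $k+2$ iterations takes $D^{\Omega(1)}$ bits.

### B. Achievability

The following protocols use standard tools: Shamir sharing as in [4], and one-time truth tables [5].

*Theorem 3:* The following exist, with end-to-end privacy and no error.

(i) For the polynomial rule with $r=1$, $q>N$, and $N\ge JT+1$: a protocol with no communication during training and $d$ field elements of working state per user.

(ii) For the polynomial rule with $q>2N$, and any $P\ge1$: a protocol with a data-independent dealer that communicates in only $\lceil J/P\rceil$ iterations, sending $N\lceil d/(N-T)\rceil$ field elements in each. Every user carries $d$ field elements and at most $P-1$ batches. The offline phase has exponential size.

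(iii) For the instance of Theorem 2: a protocol as in (ii), with a model of $O(\log(DJ))$ bits and exchanges of $O(T\log(DJ))$ bits.

*Proof:* (i) Each owner distributes degree-$T$ Shamir shares of $\mathbf x_l\mathbf x_l^\top$ and $\mathbf x_l(\theta_0-y_l)$. The update is affine in the model, so applying it to the shares gives a sharing of $\mathbf w^{(t)}$ of degree at most $tT$. To decode, the users add a random degree-$JT$ sharing of zero, prepared offline, and interpolate. The opened polynomial is uniform subject to its constant term being $\mathbf w^{(J)}$.

(ii) Split the iterations into blocks of at most $P$. The dealer gives each owner a one-time pad for its data, and the owners broadcast their masked data during setup. The dealer also chooses a secret pad for the model at each block boundary. The first and last of these pads are zero.

For every block, masked dataset, masked model, and sequence of batches, the dealer computes the next masked model. It shares each such table entry independently, using Lagrange coding with $N-T$ data parts and $T$ random parts [2]. At the end of a block, the users open the one relevant entry. Unopened entries reveal nothing to $T$ users, and every opened value except the last carries a fresh pad.

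(iii) Apply the same construction to the rounded update, using XOR shares among $T+1$ users. □

*Corollary 1:* Fix $k$, and suppose $T\le N/2$, $q>2N$, $J\ge k$, and $d\ge(128N)^{k-1}$. Let $d$ and $D$ be as in Theorem 1. With $d$ field elements of working state per user, the minimum worst-case expected communication is $\Theta(Jd\log q)$, with constants independent of $N$.

*Proof:* We have $M\le2Nd\log q$, so (6) holds. Theorem 3(ii) with $P=1$ sends at most $3d$ field elements per iteration. □

In particular, for a fixed number of users, the per-iteration cost of the mini-batch version of SCALR is optimal up to a constant factor in this model.

### C. Recovery Threshold

*Corollary 2:* Fix $N,T,J$, let $r=1$ and $q>N$, and let $d\to\infty$ with $d$ and $D$ as in Theorem 1. Training without communication, using $O(d\log q)$ bits of working memory, is possible if and only if $N\ge JT+1$.

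*Proof:* Sufficiency is Theorem 3(i). If $N\le JT$, then $k\le J$. Condition (6) holds for large $d$, and Theorem 1 forces communication. □

*Remark 1:* Suppose $S$ users drop out after setup, where $N-S>T$. Only the survivors need to be partitioned in Section IV. The converses then hold with $k=\lceil(N-S)/T\rceil$, and the threshold becomes $N-S\ge JT+1$.

### D. Role of the Assumptions

Theorem 3(ii) shows that users who can store $P$ batches need to interact only once every $P$ iterations. Some bound on working memory is thus necessary.

If the schedule is fixed before setup, as in full-batch training, the same construction with $P=J$ stores no batches and uses one exchange. No converse that allows an unlimited offline phase can grow with $J$ in that case, and we claim none.

## VI. Conclusion and Future Work

Under the stated memory bounds, private mini-batch training against a constant fraction of colluding users requires interaction in a constant fraction of its iterations. For the polynomial rule, the average communication per iteration must be proportional to the model size. Neither nonlinear coding nor additional offline work changes this.

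Two questions remain. For $r\ge2$, we prove that the number of users needed for silent training grows at least linearly in $J$, whereas Lagrange coding needs exponentially many. The true growth rate is open. It is also open whether a bound on the static storage gives a converse for full-batch training.

## Appendix A: Proof of Theorem 1

### 1. Realizing affine maps

Weil's bound [21, Theorem 5.38] states that

$$\Big|\sum_{\lambda\in\mathbb F_q}e^{2\pi i f(\lambda)/q}\Big|\le(\deg f-1)\sqrt q\qquad\text{when }1\le\deg f<q.$$

For uniform $\lambda$, every nontrivial Fourier coefficient of the law of $(\lambda,\dots,\lambda^{r+1})$ thus has modulus at most $r/\sqrt q\le q^{-1/4}$. For a sum of $4(r+1)$ independent copies, the bound is $q^{-(r+1)}$. By Fourier inversion, this sum has full support. Hence $4(r+1)$ scalars $\lambda_i$ can be chosen to have any prescribed power sums $\sigma_1,\dots,\sigma_{r+1}$.

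The samples $(\lambda_i\mathbf x,0)$ contribute

$$\sum_{j=0}^r\theta_j\sigma_{j+1}\,\mathbf x\langle\mathbf x,\mathbf w\rangle^j$$

to the sum in (1). If only $\sigma_2$ is nonzero, this is an arbitrary multiple of $\mathbf x\mathbf x^\top\mathbf w$. If every $\sigma_j$ equals $-1$ and we add the sample $(\mathbf x,1)$, the total is $-\mathbf x$.

Since $q$ is odd, every symmetric matrix $\mathbf Q$ is a sum of $d$ multiples of matrices $\mathbf x\mathbf x^\top$. So for any such $\mathbf Q$ and any $\mathbf b$, a *block* of $4(r+1)(d+1)+1$ samples adds $\mathbf Q\mathbf w+\mathbf b$ to the model. The effects of blocks in the same batch add.

### 2. The instance

Put $d'=d/2$ and $\mathcal G=\mathbb F_q^{d'\times d'}\times\mathbb F_q^d$. For each $\Gamma_{j,l}=(\mathbf H,\mathbf b)$, include a block with offset $\mathbf b$ and

$$\mathbf Q=\begin{pmatrix}0&\mathbf H\\ \mathbf H^\top&0\end{pmatrix}.$$

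Include also one public block with $\mathbf Q=-\mathbf I$ and $\mathbf b=\mathbf 0$.

Probe $j$ uses the public block and the blocks $(j,l)$ with $a_j(l)=1$. There is no lookup. Splitting vectors into halves and writing $h_j(a_j)=(\mathbf H,\mathbf b)$, the probe acts as

$$(\mathbf w',\mathbf w'')\mapsto(\mathbf H\mathbf w''+\mathbf b',\ \mathbf H^\top\mathbf w'+\mathbf b'').$$

Let $\mathbf z_j$ be the first half of the model after $j$ probes when $j$ is even, and the second half when $j$ is odd. Then $\mathbf z_j$ is an affine function of $\mathbf z_{j-1}$. This function is uniform among the affine maps of $\mathbb F_q^{d'}$ when $h_j(a_j)$ is uniform.

Choose

$$n=\big\lfloor(d/4)^{1/(k-1)}\big\rfloor,\quad \zeta=q^{-d/(8k)},\quad \epsilon=\frac{\zeta^{n^k}}{n},\quad C=\frac{d\log q}{32k},\quad \ell=\lceil d^3\log q\rceil.$$

Since $n\ge d^{1/(k-1)}/8$, condition (6) gives

$$n^{k-1}\le d'/2,\qquad L\le\tfrac14n^kd'\log q.\tag{7}$$

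Also $n^k\le d^2/16$. The four terms on the right of (4) are therefore at most $\frac3{128}d^3\log q$, $d\log q$, $d^2\log q$, and $\frac1{64}d^3\log q+4\log d$. Thus (4) holds.

The instance has $k\ell+1$ blocks and $O(krd^4\log q)$ samples. Assign them as in Stage 1, and fill the remaining positions with zero feature vectors.

### 3. The success probability of a frozen run

Fix the choices of Stage 3. Let $E$ be the set of tuples $(a_1,\dots,a_k)$ on which the frozen run succeeds, and let $\delta$ be its density. We show that

$$\delta\le4k\zeta.\tag{8}$$

Sample the grid, together with independent uniform strings $a_1^*,\dots,a_k^*$. Define two families of events.

- For $0\le j\le k$, let $G_j$ be the event that all $n^j$ tuples $(a_1^{i_1},\dots,a_j^{i_j},a_{j+1}^*,\dots,a_k^*)$ lie in $E$.
- For $0\le j<k$, let $R_j$ be the event that the $n^j$ true vectors $\mathbf z_j$ on the grid include at least $(1-\frac j{2k})n^j$ affinely independent points.

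Put $p_j=\Pr[G_j\cap R_j]$ for $j<k$, and $p_k=0$. Since $R_0$ always holds, $p_0=\delta$.

Condition on the levels before $j$, the strings $a_{j+1}^*,\dots,a_k^*$, and the fiber chosen at level $j$. Then $G_j$ is an intersection of $n$ independent events, one for each $a_j^i$, with a common probability $Y$. By Lemma 3(a), $\mathbb E[Y\mathbf 1_{R_{j-1}}]=p_{j-1}$. Jensen's inequality gives

$$\Pr[G_j\cap R_{j-1}]=\mathbb E\big[(Y\mathbf 1_{R_{j-1}})^n\big]\ge p_{j-1}^n.\tag{9}$$

Next, condition on earlier levels for which $R_{j-1}$ holds. Select a largest affinely independent set among the vectors $\mathbf z_{j-1}$. By Lemma 3(b), at a cost of $n\epsilon$ in probability, we may treat the $n$ affine maps of level $j$ as independent and uniform. The images of the selected points under these maps are then independent uniform vectors. Their number lies between $(1-\frac{j-1}{2k})n^j$ and $n^j$.

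Suppose $j<k$, and reveal these images in order. By (7), each lies in the affine span of its predecessors with conditional probability at most $q^{-d'/2}$. If $R_j$ fails, this happens more than $n^j/(2k)$ times. A union bound over the positions gives

$$\Pr[R_{j-1}\setminus R_j]\le n\epsilon+2^{n^j}q^{-d'n^j/(4k)}\le2(2\zeta)^{n^j}.\tag{10}$$

Suppose $j=k$. There are at least $n^k/2$ independent images, at fixed positions of the grid. On $G_k$, they agree with some array in $\mathcal O$. By Lemma 3(c) and (7),

$$\Pr[G_k\cap R_{k-1}]\le n\epsilon+2^Lq^{-d'n^k/2}\le n\epsilon+q^{-d'n^k/4}\le2(2\zeta)^{n^k}.\tag{11}$$

Combining (9)–(11),

$$p_{j-1}^n\le p_j+2(2\zeta)^{n^j},\qquad j=1,\dots,k.$$

Taking $n^j$-th roots, which is a subadditive operation, gives

$$p_{j-1}^{1/n^{j-1}}\le p_j^{1/n^j}+4\zeta.$$

Summing over $j$ proves (8).

### 4. Conclusion

Since $d\ge80k^2$ and $k\ge2$,

$$2^{k+1}4^C\delta\le8k\,2^kq^{-d/(16k)}\le8k\,2^{-4k}\le\tfrac1{12}.$$

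Also $k\epsilon\le k\zeta\le1/12$. By Lemma 2, each window communicates more than $C$ bits with probability at least $1/2$. Linearity of expectation gives the bound on the total. □

## Appendix B: Proof of Theorem 2

Throughout, $p$ is sufficiently large in terms of $k$. Set

$$n=p^2,\quad Q=p^5,\quad \mathcal G=\mathbb Z_Q,\quad \epsilon=p^{-3},\quad C=\tfrac14\log p,\quad \ell=p^{2k}.$$

Since $L\le p^{2k-1}$, condition (4) holds. Put

$$B=\ell Q,\qquad U=B^k,\qquad \alpha=U^{-3},\qquad \gamma=U^{-7}.$$

Regard each $\Gamma_{j,l}$ as an integer in $[0,Q)$. Let $H_j(a)=\sum_la(l)\Gamma_{j,l}$, computed over the integers. Then $0\le H_j(a)<B$, and $H_j(a)$ reduces to $h_j(a)$ modulo $Q$.

The probes will write the *address*

$$u^*=\sum_{j=1}^kB^{j-1}H_j(a_j)\in[0,U)$$

into the model. The lookup will read a random table at that address.

### 1. The instance

Write $\mathbf w=(u,v,b)$. A *unit* on coordinate $i$ with label $y$ consists of $U^{10}$ copies of the sample $(\alpha\mathbf e_i,y)$. Since $\gamma\alpha U^{10}=1$, a unit adds

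$$y-g(\alpha w_i)=y-\tfrac12-\tfrac12\tanh(\alpha w_i/2)\tag{12}$$

to $w_i$. Training repeats the following period of $k+2$ iterations.

*Reset.* On each coordinate, use $2/\alpha$ units of each label. This maps $w_i$ to $w_i-\frac2\alpha\tanh(\alpha w_i/2)$, which has absolute value at most $\alpha^2|w_i|^3/12$.

*Probes.* Block $(j,l)$ consists of $2QB^{j-1}$ units on $u$, of which $(Q+\Gamma_{j,l})B^{j-1}$ have label 1. Probe $j$ uses the blocks with $a_j(l)=1$. The first probe also uses two units on $b$ with label 1.

*Lookup.* For each integer $0\le\theta<U$, the dataset contains $Q-1$ copies of

$$\mathbf x_\theta=\big(U,\ 1,\ -U(\theta-\tfrac12)\big)$$

with label 0. The batch contains $\tau(\theta)$ of them, where the $\tau(\theta)$ are independent and uniform in $\{0,\dots,Q-1\}$.

Only the labels depend on $\Gamma$. The probe blocks contain at most $4U$ units, and there are at most $U^2$ lookup samples. The total number of samples is at most

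$$U^{14}=p^{14k(2k+5)}\le p^{63k^2}\le D.$$

Assign them as in Stage 1 and pad with zero feature vectors.

Each coordinate has at most $4/\alpha+4U$ units, and $\|\mathbf x_\theta\|^2\le2U^4$. Hence

$$\frac\gamma4\|\mathbf X\|_2^2\le\frac\alpha4\Big(\frac4\alpha+4U\Big)+\frac\gamma4\cdot2U^6=1+\frac1{U^2}+\frac1{2U}<2.$$

### 2. The trajectory

We claim that every period starts with

$$|u|\le2U,\qquad|v|\le2U^{-5},\qquad|b|\le2.\tag{13}$$

This holds initially. Given (13), the reset leaves $|u|\le U^{-3}$, $|v|\le U^{-21}$, and $|b|\le U^{-6}$.

While $|u|\le2U$, the last term of (12) is at most $\alpha U/2$ in absolute value for each unit on $u$. Over all probes these errors total at most $2/U$. By induction, $|u|\le2U$ throughout. After the probes,

$$|u-u^*|\le3/U,\qquad|b-1|\le2U^{-6},\qquad|v|\le U^{-21}.$$

Thus $\langle\mathbf x_\theta,\mathbf w\rangle$ is at least $U/4$ for $\theta\le u^*$, and at most $-U/4$ otherwise. Put $V=\sum_{\theta\le u^*}\tau(\theta)$. After the lookup,

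$$|v+\gamma V|\le U^{-21}+\gamma U^2e^{-U/4}\le\gamma/8.\tag{14}$$

The lookup changes $u$ and $b$ by at most $U^{-3}$, and $v$ by at most $U^{-5}$. This restores (13).

Since $1/D\le\gamma/4$, inequality (14) shows that a correct output $(\hat u,\hat v,\hat b)$ determines $V$ as the integer nearest to $-\hat v/\gamma$.

### 3. The success probability of a frozen run

Take the probes and the lookup of one period as the window, and sample the grid. By Lemma 3(b), the $n$ hash values at every level are distinct, except with probability at most

$$k\,(n\epsilon+n^2/Q)=2k/p.$$

When they are distinct, so are all $n^k$ addresses. Fix such a grid. The table $\tau$ is still uniform.

Any $f$ specified values of $V$ on the grid equal prescribed integers with probability at most $Q^{-f}$. Indeed, when the addresses are taken in increasing order, each sum contains a new independent entry of $\tau$.

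Take $f=2n^k/p$. By Lemma 3(c), the rounded outputs form one of at most $2^{n^k/p}$ arrays. The probability that at least $f$ runs succeed is therefore at most

$$2^{n^k/p}\binom{n^k}{f}Q^{-f}\le2^{n^k/p}\Big(\frac{ep}{2Q}\Big)^f\le2^{-n^k/p}\le\frac1p.$$

By Lemma 3(a), the success probability $\delta$ of a frozen run equals the expected fraction of successful runs on the grid. Hence

$$\delta\le\frac{2k}p+\frac1p+\frac2p=\frac{2k+3}p.$$

For large $p$, both $k\epsilon$ and $2^{k+1}4^C\delta\le2^{k+1}(2k+3)/\sqrt p$ are at most $1/12$. Lemma 2 completes the proof. □
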